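# Deconvolution on a cube at the known-error rate when the error distribution is unknown and need not be symmetric

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider estimating a smooth, positive density on $[0,1]^d$ from one sample contaminated by additive errors. The error distribution is unknown, and is assumed only to have a nonvanishing characteristic function and a finite moment of order greater than two. We show that, apart from a negligible set, densities of Sobolev smoothness $s\ge d$ fall into two open classes, distinguished by their values at the corners of the cube. Near a density in the first class, an estimator built from the zeros of the empirical characteristic function has mean integrated squared error $O(n^{-2s/(2s+2\beta+d)})$ when the errors are ordinary smooth of unknown order $\beta$. This is the minimax rate for a known error distribution. Near a density in the second class, the minimax risk is at least a power of $1/\log n$. The first class is empty when $d=1$. In a reflection-invariant Gaussian random universe of densities, it has probability $1/2$ when $d=2$ and at least $1-2^{d+1-2^d}$ in general.

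**Some Key Words:** errors-in-variables, measurement errors, minimax rate, phase function, random universe, sampling inequality.

## 1 Introduction

Suppose we wish to estimate the density $f_X$ of $X$ from independent copies of $W=X+U$, where the error $U$ is independent of $X$. When the distribution $F_U$ of $U$ is known, optimal convergence rates are classical (Carroll and Hall, 1988; Fan, 1991; Comte and Lacour, 2013). When it is unknown and there are no extra data, some other information must separate signal from error.

Delaigle and Hall (2016) proposed that the irregularity of the signal can supply that information. They regarded the distribution of $X$ as a draw from a "random universe", assumed that the characteristic function $\phi_U$ is real and nonnegative, and estimated the signal from the phase function, which such errors leave unchanged. In the continuous case they proved consistency, without a rate, under a minimum variance hypothesis. Their simulations suggested much more, namely that little or nothing is lost by not knowing $F_U$.

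We prove a statement of this kind for multivariate data, and we do so without symmetry. An asymmetric error changes the phase function, but if $\phi_U$ does not vanish then it cannot move the points where the phase is singular. These are the real zeros of $\phi_X$. In one dimension there are typically none. In higher dimensions they are stable under perturbation, and each gives a linear equation for $f_X$ in which $F_U$ does not appear. The question is whether these equations determine $f_X$ stably.

We answer that question for almost every positive density on $[0,1]^d$ having Sobolev smoothness $s\ge d$. The corner values of the density define a trigonometric polynomial. If it has a real zero, then the minimax rate for ordinary smooth errors is the same whether or not $F_U$ is known. If it has none, then no polynomial rate is possible. For example, on the unit square the known-error rate is attained throughout a neighbourhood of $\frac47(2-x_1x_2)$, whereas in every neighbourhood of $\frac49(2+x_1x_2)$ the minimax rate is at best logarithmic. In a reflection-invariant Gaussian random universe, the favourable case has probability $1/2$ for $d=2$, at least $15/16$ for $d=3$ and at least $2047/2048$ for $d=4$.

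Earlier work on unknown $F_U$ uses extra data (Neumann, 1997; Delaigle et al., 2008), a parametric error model (Butucea and Matias, 2005), knowledge of $\phi_U$ near the origin (Meister, 2007) or symmetry (Delaigle and Hall, 2016; Florens et al., 2020). The closest multivariate result is that of Gassiat et al. (2022). They assume that $U$ has two independent blocks, allow a much wider class of signals than we do, and obtain minimax rates that are powers of $\log\log n/\log n$. Capitao-Miniconi and Gassiat (2023) apply that approach to signals on a sphere. We know of no published polynomial rate for a nonparametric class under assumptions on the error as weak as (2.1) below.

The use of Fourier zeros in blind deconvolution comes from imaging. Lane and Bates (1987) separated compactly supported images by their complex zero sets, and Chen and Fiddy (1994) used the real zeros shared by two blurred copies of an image. Our proofs also draw on the theory of nonharmonic Fourier series (Duffin and Schaeffer, 1952). See Lyubarskii and Rashkovskii (2000) for planar sampling sets constructed from zeros of entire functions.

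Section 2 gives the model and section 3 the estimator. In section 4 we determine how often our assumptions hold in a random universe, and in section 5 we give upper and lower bounds on the risk. Section 6 discusses consequences and limitations. All proofs are in the appendix.

## 2 Model and main assumptions

### 2.1 The data and the errors

We observe $W_j=X_j+U_j\in\mathbb R^d$ for $1\le j\le n$. The pairs $(X_j,U_j)$ are independent copies of $(X,U)$, and $X$ is independent of $U$. Of the error we ask only that

$$\phi_U(t)\ne0\ \text{ for all } t\in\mathbb R^d,\qquad E|U|^q<\infty\ \text{ for some } q>2. \tag{2.1}$$

To state minimax rates we use, for $\beta>0$, the class $\mathcal U(\beta,q,B)$ of error distributions satisfying $|\phi_U(t)|\ge B^{-1}(1+|t|)^{-\beta}$ and $E|U|^q\le B$.

### 2.2 The distribution of $X$

We take $X$ to be supported on $K=[0,1]^d$. Any known parallelepiped reduces to this case by an affine map. Write $\|g\|$ for the norm in $L^2(K)$, write $\|g\|_s$ for the norm in the real Sobolev space $H^s(K)$, and put $\phi_g(t)=\int g(x)e^{it\cdot x}\,dx$. Throughout, $s\ge d$, and $\mathcal D$ is the set of probability densities in $H^s(K)$ that are strictly positive on $K$.

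A point $t\in\mathbb R^d$ is a *vortex* of a complex function $\psi$ if $\psi(t)=0$ and the real and imaginary parts of $\nabla\psi(t)$ are linearly independent. For $a,b\in\mathbb C^d$, let $a\wedge b$ be the vector of minors $a_jb_l-a_lb_j$, $j<l$. By (2.1), $\phi_W=\phi_X\phi_U$ has the same real zeros as $\phi_X$, and

$$\phi_X(t)=0\quad\text{and}\quad\nabla\phi_X(t)\wedge\nabla\phi_W(t)=0\qquad\text{whenever }\phi_W(t)=0. \tag{2.2}$$

At high frequencies the zeros of $\phi_f$ are governed by the *corner polynomial*

$$p_f(t)=\sum_{v\in\{0,1\}^d}f(v)\prod_{j=1}^d(-e^{it_j})^{v_j}.$$

Let $\mathcal D_-$ be the set of $f\in\mathcal D$ for which $p_f$ has no real zero. Let $\mathcal D_+$ be the set of $f\in\mathcal D$ such that

> (a) $p_f$ has a vortex at which none of its first partial derivatives vanishes;
>
> (b) if a complex function $g\in L^2(K)$ satisfies $\phi_g=0$ and $\nabla\phi_g\wedge\nabla\phi_f=0$ at every vortex of $\phi_f$, then $g$ is a multiple of $f$. $\qquad$ (2.3)

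Theorem 1 will show that both conditions hold for almost every $f$ outside $\mathcal D_-$. When $d=1$ there are no vortices, and $\mathcal D_-$ consists of the densities with $f(0)\ne f(1)$.

## 3 Methodology

Let $\hat\phi_W(t)=n^{-1}\sum_j\exp(it\cdot W_j)$. Cover frequency space by the cells $Q_k=2\pi k+[-\pi,\pi]^d$, $k\in\mathbb Z^d$. We measure how far a function $g$ is from satisfying the empirical version of (2.2) by

$$T_m(g)=\sum_{|k|_\infty\le m}\ \max_{t\in Q_k:\ \hat\phi_W(t)=0}\Big\{|\phi_g(t)|^2+\big|\nabla\phi_g(t)\wedge\nabla\hat\phi_W(t)\big|^2\Big\},$$

where an empty maximum is zero. Given $s$ and a bound $M$ for $\|f_X\|_s$, we take $(\hat f_X,\hat m)$ to minimise

$$T_m(g)+m^{-2s} \tag{3.1}$$

over densities $g$ on $K$ with $\|g\|_s\le M$, and over integers $1\le m\le n$. For each $m$ this is a convex problem on a compact subset of $L^2(K)$. Our bounds hold for any measurable choice of minimiser.

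No property of $F_U$ enters (3.1). Nor do we need to distinguish genuine zeros of $\hat\phi_W$ from spurious ones, because at any zero

$$\phi_X(t)=-\{\hat\phi_W(t)-\phi_W(t)\}/\phi_U(t). \tag{3.2}$$

Thus $0$ estimates $\phi_X(t)$ there with exactly the error made by the known-error estimator $\hat\phi_W(t)/\phi_U(t)$.

## 4 The two classes in a random universe

Let $\xi$ be a centred Gaussian random element of $H^s(K)$ whose support is the whole space, for example a sufficiently smooth Matérn field restricted to $K$. Let $c_\xi$ be the least positive integer for which $c_\xi+\xi>0$ on $K$, and draw

$$f=(c_\xi+\xi)\Big/\int_K(c_\xi+\xi). \tag{4.1}$$

Every nonempty open subset of $\mathcal D$ has positive probability under (4.1). As in Delaigle and Hall (2016), the universe serves only to say which signals are typical. The estimator does not use it.

For $S\subseteq\{1,\dots,d\}$, put $\gamma_S=\sum_v(-1)^{\sum_{j\in S}v_j}f(v)$. These are the main effects and interactions of the corner values, viewed as a $2^d$ factorial table.

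**Theorem 1.** *Let $d\ge2$ and $s\ge d$.*

*(i) The sets $\mathcal D_+$ and $\mathcal D_-$ are disjoint and open in $\mathcal D$. Their union is dense and has probability 1 under (4.1). Every $f\in\mathcal D$ that satisfies (2.3)(a) and is affine in each variable belongs to $\mathcal D_+$.*

*(ii) If $f\in\mathcal D_-$ then $\operatorname{sgn}\gamma_S=\prod_{j\in S}\operatorname{sgn}\gamma_{\{j\}}$ for every $S$. When $d=2$, we have $f\in\mathcal D_-$ if and only if $\gamma_{\{1\}}\gamma_{\{2\}}\gamma_{\{1,2\}}>0$, and (2.3)(a) holds if this product is negative.*

*(iii) If the law of $\xi$ is invariant under each reflection $x_j\mapsto1-x_j$, then $P(f\in\mathcal D_+)\ge1-2^{d+1-2^d}$, with equality when $d=2$.*

See Appendix A.4 for the proof. By parts (i) and (ii), the two densities mentioned in section 1 lie in $\mathcal D_+$ and $\mathcal D_-$, respectively.

## 5 Large-sample properties

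### 5.1 Upper bound

For $f_0\in\mathcal D$, $\epsilon>0$ and $M>\|f_0\|_s$, let $\mathcal F=\mathcal F(f_0,\epsilon,M)$ be the set of densities $f$ on $K$ with $\|f\|_s\le M$ and $\|f-f_0\|_d\le\epsilon$.

**Theorem 2.** *Let $d\ge2$, $s\ge d$ and $f_0\in\mathcal D_+$. There exist $\epsilon,r_0>0$, depending only on $f_0$, with the following property. Given $M>\|f_0\|_s$, $q>2$ and $B,b>0$, there is a constant $C$ such that*

$$E\|\hat f_X-f_X\|^2\le C\inf_{m\ge1}\Big\{m^{-2s}+\frac1n\sum_{|k|_\infty\le m}\ \sup_{t\in Q_k}|\phi_U(t)|^{-2}\Big\} \tag{5.1}$$

*for all $n$, all $f_X\in\mathcal F$, and all errors satisfying (2.1) with $E|U|^q\le B$ and $\inf_{|t|\le r_0}|\phi_U(t)|\ge b$. In particular,*

$$\sup_{\mathcal F\times\,\mathcal U(\beta,q,B)}E\|\hat f_X-f_X\|^2=O\big(n^{-2s/(2s+2\beta+d)}\big). \tag{5.2}$$

The right side of (5.1) is the familiar sum of squared bias and variance for known-error deconvolution, evaluated at the best bandwidth. Since the estimator does not involve $f_0$, the bound also holds uniformly over any $H^d$-compact subset of $\mathcal D_+$ on which $\|f\|_s\le M$.

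### 5.2 Lower bounds

Below, infima are over all estimators $\tilde f$.

**Theorem 3.** *Let $d\ge1$, $s\ge d$, $\beta>0$ and $q>2$, and let $B$ be sufficiently large. Let $f_0\in\mathcal D$, $M>\|f_0\|_s$ and $\epsilon>0$. There are $c,C>0$ such that the following hold for all large $n$.*

*(i) For one fixed error distribution in $\mathcal U(\beta,q,B)$, which may be regarded as known,*

$$\inf_{\tilde f}\sup_{\mathcal F}E\|\tilde f-f_X\|^2\ge c\,n^{-2s/(2s+2\beta+d)}.$$

*(ii) If $f_0\in\mathcal D_-$, then*

$$\inf_{\tilde f}\ \sup_{\mathcal F\times\,\mathcal U(\beta,q,B)}E\|\tilde f-f_X\|^2\ge(\log n)^{-C}.$$

Part (i) is a local version of the classical lower bound, and shows that (5.2) cannot be improved even when $F_U$ is known. Together, Theorems 1–3 give a dichotomy. In small neighbourhoods of almost every density in (4.1), ignorance of an ordinary smooth error distribution either leaves the minimax rate unchanged or rules out every polynomial rate.

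## 6 Application to other problems, and limitations

If $f_X\in\mathcal D_+$ then $F_U$ is also identified, since $\phi_U=\phi_W/\phi_X$ on a dense set. So is a regression function $\mu(x)=E(Y\mid X=x)$, when $E|Y|<\infty$ and $U$ is independent of $(X,Y)$, because $E(Ye^{it\cdot W})=\phi_{\mu f_X}(t)\phi_U(t)$. We have not derived rates for these problems.

Our method needs the support to be a known parallelepiped, and takes $s$ and $M$ as given. The constant in (5.1) depends on $f_0$, and we have not studied finite-sample performance. For normal errors (5.1) gives $O\{(\log n)^{-s}\}$. We do not claim that this is optimal, since compact support permits faster rates when such errors are known (Meister, 2007).

## A Appendix

The letters $c$ and $C$ denote positive constants that may change from line to line.

### A.1 Preliminaries

For each fixed $\rho$, in any dimension, and for all complex $g\in L^2(K)$,

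$$\sum_{k}\ \sup_{|t-2\pi k|_\infty\le\rho}\big\{|\phi_g(t)|^2+|\nabla\phi_g(t)|^2\big\}\le C\|g\|^2. \tag{A.1}$$

To see this, expand $e^{i(t-2\pi k)\cdot x}$ in powers of $x$ and apply Parseval's identity to each $x^\alpha g$. Consequently, if a family of points has boundedly many members in each cell, then moving each point by at most $\delta\le1$ changes $(\sum|\phi_g(t)|^2)^{1/2}$ by at most $C\delta\|g\|$.

If $h\in L^1[0,\tau]$ is nonzero, then $|e^{-i\tau z/2}\phi_h(z)|\le Ce^{\tau|\operatorname{Im}z|/2}$. Jensen's formula therefore gives

$$\liminf_{r\to\infty}\ \frac\pi r\,\#\{t\in[-r,r]:\phi_h(t)=0\}\le\tau. \tag{A.2}$$

That is, $\phi_h$ cannot have more than $\tau$ zeros per period of length $2\pi$, on average.

The next lemma is a uniform version of a special case of Duffin and Schaeffer's (1952) theorem.

**Lemma 1.** *Let $a\not\equiv b\pmod{2\pi}$. There is $\delta>0$ such that, for each $R$, there is $c>0$ for which*

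$$\sum_{|k|\ge R}\big\{|\phi_h(a_k)|^2+|\phi_h(b_k)|^2\big\}\ge c\|h\|^2$$

*whenever $h\in L^2[0,1]$ and the real numbers $a_k,b_k$ lie within $\delta$ of $a+2\pi k$ and $b+2\pi k$, respectively.*

*Proof.* Take $\delta$ so small that the intervals containing the $a_k$ and $b_k$ are disjoint and, by (A.1) and Parseval's identity,

$$\tfrac12\|h\|\le\Big(\sum_{|k|\ge R}|\phi_h(a_k)|^2\Big)^{1/2}+\Big(\sum_{|k|<R}|\phi_h(a+2\pi k)|^2\Big)^{1/2}.$$

Suppose the sum in the lemma tends to zero along a sequence of unit vectors $h$ and point sets. Pass to a subsequence along which $h$ converges weakly and each $a_k$ and $b_k$ converges. The weak limit is nonzero by the last display. Its transform has two zeros per period, contradicting (A.2). ∎

In one dimension, $-it\phi_f(t)=f(0)-f(1)e^{it}+\phi_{f'}(t)$. Applying this in each variable gives, for $f\in H^d(K)$,

$$\Phi_f(t):=\phi_f(t)\prod_j(-it_j)=p_f(t)+\sum_F\pm\int_F\partial_Ff(x)\,e^{it\cdot x}\,dx. \tag{A.3}$$

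Here $F$ runs over the faces of $K$ of positive dimension, including $K$ itself, and $\partial_F$ differentiates once in each coordinate that varies on $F$. By the trace theorem, $\partial_Ff$ has norm at most $C\|f\|_d$ in $L^2(F)$. Hence $\Phi_f$ and all its partial derivatives are bounded by $C\|f\|_d$.

By the Riemann–Lebesgue lemma, if $x_j$ varies on $F$ then the term for $F$ and its gradient tend to zero as $|t_j|\to\infty$, uniformly in the other coordinates. Integrating by parts only in the variables with $|t_j|\ge1$, we also obtain

$$|\phi_f(t)|\le C\|f\|_d\,\omega(t),\qquad\omega(t)=\prod_j(1+|t_j|)^{-1}. \tag{A.4}$$

Call a zero of a complex function of two real variables *regular* if the Jacobian there is nonsingular.

**Lemma 2.** *Let $P(u,v)=A_0(u)-e^{iv}A_1(u)$, where $A_0,A_1$ are affine functions of $e^{iu}$ with complex coefficients. Modulo $2\pi$, regular zeros of $P$ correspond one-to-one to simple zeros of $D=|A_0|^2-|A_1|^2$. If there is one then there are exactly two, and they differ in both coordinates.*

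*Proof.* At a regular zero, $A_1\ne0$ because $\partial_vP\ne0$. At a simple zero of $D$, $A_1\ne0$ because otherwise $A_0=A_1=0$ and the zero would be multiple. Near either kind of point, the equation $P=0$ reads $\log(A_0/A_1)-iv\in2\pi i\mathbb Z$. A solution is regular exactly when $\log|A_0/A_1|$ has nonzero derivative, which proves the first claim.

As $D$ is a real trigonometric polynomial of degree at most one, one simple zero implies exactly two. If the corresponding zeros of $P$ had the same $v$, then $P(\cdot,v)$ would vanish identically, contradicting regularity. ∎

### A.2 A sampling inequality on the vortices

Fix real corner values whose polynomial $p$ satisfies (2.3)(a) at a point $\theta^0$. For each $j$ there is an index $j^*$ such that $\partial_{j^*}p(\theta^0)/\partial_jp(\theta^0)$ is not real. With $j$ fixed, write $t=(t_{j^*},t_j,t'')$. The block $t''$ is absent when $d=2$.

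By the implicit function theorem there is a set $\Gamma_j\subset(-\pi,\pi]^{d-2}$, a product of three-point sets, such that $p(\cdot,\cdot,\theta'')$ has a regular zero for every $\theta''\in\Gamma_j$. By Lemma 2 it has two. Let $\Theta_j\subset(-\pi,\pi]^d$ be the resulting set of $2\cdot3^{d-2}$ points.

For $\theta\in\Theta_j$ and $k\in\mathbb Z^d$, consider the closed disc of radius $\delta_0\le1$ centred at $\theta+2\pi k$ and parallel to the $(j^*,j)$ plane. Take $\delta_0$ small enough for Lemma 1 to apply, in each of the two coordinates, to each pair of zeros. Take it also so small that on each disc the Jacobian of $p$ is close to its value at the centre. Then there are $\eta_0,c_0>0$ such that

> if $|\Psi-p|+|\nabla\Psi-\nabla p|\le\eta_0$ on one of the discs, then $|\Psi(t)-\Psi(\tilde t)|\ge c_0|t-\tilde t|$ for $t,\tilde t$ in that disc, and $\Psi$ has exactly one zero in it, which is regular and lies within $\delta_0/2$ of the centre. $\qquad$ (A.5)

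For an integer $R\ge1$, let $\mathcal B_R$ be the set of $f\in H^s(K)$ that have the given corner values and satisfy

$$\sup_{\min_l|t_l|\ge R}\big(|\Phi_f-p|+|\nabla\Phi_f-\nabla p|\big)<\eta_0.$$

These sets are convex and relatively open. By (A.3) they increase to the whole affine space of functions with those corner values.

For $f\in\mathcal B_R$, each disc with $\min_l|k_l|\ge R$ contains one zero of $\Phi_f$, which is a vortex of $\phi_f$. We call these zeros *nodes*, and write $\mathcal Z$ for the family of nodes, indexed by $(j,\theta,k)$.

**Proposition 1.** *If $f\in\mathcal B_R$, then there are a constant $C$ and a finite-rank orthogonal projection $\Pi$ such that, for all complex $g\in L^2(K)$,*

$$\|g\|\le C\Big(\sum_{t\in\mathcal Z}|\phi_g(t)|^2\Big)^{1/2}+2\|\Pi g\|. \tag{A.6}$$

*Proof. Step 1. Limiting nodes.* Fix $j$, and form $\Phi^{(j)}$ by deleting from (A.3) the faces on which $x_j$ varies. This function has period $2\pi$ in $t_j$. The difference $\Phi_f-\Phi^{(j)}$ and its gradient tend to zero uniformly as $|t_j|\to\infty$.

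Thus (A.5) applies to $\Phi^{(j)}$ on each disc containing a node. By periodicity, its zero in that disc has the form

$$(\lambda,\ \mu+2\pi k_j,\ \theta''+2\pi k''),$$

where $\lambda$ and $\mu$ do not depend on $k_j$, and $|\mu|\le2\pi$. Given $\eta\in(0,1)$, (A.5) provides $L\ge R$ such that this zero is within $\eta$ of the node whenever $|k_j|>L$.

*Step 2. Sampling in the other coordinates.* Let $\Lambda\subset\mathbb R^{d-1}$ be the family of points $t'=(\lambda,\theta''+2\pi k'')$, and write $\mu(t')$ for the associated value of $\mu$. For fixed $\theta''$ and $k''$, the values of $\lambda$ form two sequences of the type in Lemma 1. Apply that lemma in coordinate $j^*$, and then in each coordinate of $t''$. Together with (A.1), this gives

$$\sum_{t'\in\Lambda}|\phi_h(t')|^2\asymp\|h\|^2,\qquad h\in L^2([0,1]^{d-1}).$$

Let $g_{t'}\in L^2[0,1]$ be the Fourier transform of $g$ in all variables except $x_j$. Integrating the last relation over $x_j$ yields

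$$\sum_{t'\in\Lambda}\|g_{t'}\|^2\asymp\|g\|^2, \tag{A.7}$$

with constants that do not depend on $\eta$ or $L$.

*Step 3. The coordinate $x_j$.* The numbers $\phi_g\{t',\mu(t')+2\pi\nu\}$, for $\nu\in\mathbb Z$, are the coefficients of $g_{t'}$ in the orthonormal basis $e^{-i\{\mu(t')+2\pi\nu\}x}$. The functions $\sum_{|\nu|\le L}\alpha_\nu e^{-i(\mu+2\pi\nu)x}$ with $\sum|\alpha_\nu|^2\le1$ and $|\mu|\le2\pi$ form a compact set. Choose a finite-rank orthogonal projection $\Pi_j$ on $L^2[0,1]$ that moves each of them by at most $\eta$. Then

$$\|(I-\Pi_j)g_{t'}\|\le\Big[\sum_{|\nu|>L}|\phi_g\{t',\mu(t')+2\pi\nu\}|^2\Big]^{1/2}+\eta\|g_{t'}\|.$$

Let $\Pi_j$ act on the variable $x_j$ in $L^2(K)$. Square the last inequality, sum over $\Lambda$, and apply (A.7) to $(I-\Pi_j)g$ and to $g$. Then use (A.1) to move the limiting nodes back to the nodes. We obtain

$$\|(I-\Pi_j)g\|\le C\Big(\sum_{\mathcal Z}|\phi_g|^2\Big)^{1/2}+C\eta\|g\|,$$

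with $C$ independent of $\eta$. The projection $\Pi=\Pi_1\cdots\Pi_d$ has finite rank, and $\|g-\Pi g\|\le\sum_j\|(I-\Pi_j)g\|$. Taking $\eta$ small proves (A.6). ∎

### A.3 Stability under perturbation and truncation

**Proposition 2.** *Let $f_0\in\mathcal D_+$. There exist $\epsilon_0,r_0,C>0$ with the following property. Let $m\ge r_0$, and let $\Psi$ be continuously differentiable, with*

$$|\Psi-\phi_{f_0}|\le\epsilon_0\,\omega\ \text{ on }\bigcup_{|k|_\infty\le m}Q_k,\qquad|\nabla\Psi-\nabla\phi_{f_0}|\le\epsilon_0\ \text{ for }|t|\le r_0.$$

*Then every $g\in H^s(K)$ with $\int g=0$ satisfies*

$$\|g\|^2\le C\Big\{\sum_{|k|_\infty\le m}\ \max_{t\in Q_k:\,\Psi(t)=0}|\phi_g|^2+\max_{|t|\le r_0:\,\Psi(t)=0}|\nabla\phi_g\wedge\nabla\Psi|^2+m^{-2s}\|g\|_s^2\Big\}.$$

*Moreover, $\mathcal D_+$ is open in $\mathcal D$.*

*Proof. Step 1. Removing the finite-rank term.* Choose $R$ with $f_0\in\mathcal B_R$. By (A.6), the functions whose transforms vanish on $\mathcal Z$ form a finite-dimensional space. By (2.3)(b), the conditions at some finite set $\mathcal Z_0$ of vortices reduce that space to the multiples of $f_0$. Hence

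$$\|g\|\le C\Big\{\Big(\sum_{\mathcal Z\cup\mathcal Z_0}|\phi_g|^2\Big)^{1/2}+\sum_{\mathcal Z_0}|\nabla\phi_g\wedge\nabla\phi_{f_0}|+\Big|\int g\Big|\Big\}. \tag{A.8}$$

Indeed, if (A.8) failed, there would be unit vectors along which the expression in braces tends to zero. Any weak limit of these would be zero, so $\Pi g\to0$, contradicting (A.6). Take $r_0>1+\max_{\mathcal Z_0}|t|$.

*Step 2. Moving the points.* Each $t\in\mathcal Z\cup\mathcal Z_0$ is a regular zero of $\phi_{f_0}$ in some coordinate plane through $t$. For small $\delta$, on the circle of radius $\delta$ about $t$ in that plane, $\phi_{f_0}$ has winding number $\pm1$ and $|\phi_{f_0}|\ge c\delta\omega$. The constant is uniform, by (A.5) and the finiteness of $\mathcal Z_0$.

If $\epsilon_0<c\delta$ and $|t|_\infty\le m$, then $\Psi$ has the same winding number, and so has a zero $\tilde t$ within $\delta$ of $t$. In (A.8), replace each such $t$ by $\tilde t$, and replace $\nabla\phi_{f_0}(t)$ by $\nabla\Psi(\tilde t)$. By (A.1), the right side changes by at most $C(\delta+\epsilon_0)\|g\|$. We choose $\delta$, and then $\epsilon_0$, so that this is at most $\|g\|/2$. Each cell contains boundedly many of the points $\tilde t$, so their contribution is bounded by the maxima in the proposition.

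*Step 3. The remaining nodes.* At a node with $|t_j|>m$, integrate by parts once in $x_j$. The traces of $g$ on the facets $x_j=0,1$ have squared $L^2$ norms at most $C\|g\|\,\|g\|_1$. Using (A.1) in dimensions $d-1$ and $d$, we get

$$\sum_{t\in\mathcal Z:\,|t|_\infty>m}|\phi_g(t)|^2\le Cm^{-1}\|g\|\,\|g\|_1+Cm^{-2}\|g\|_1^2.$$

Since $\|g\|_1\le C\|g\|^{1-1/s}\|g\|_s^{1/s}$, Young's inequality bounds this by $\eta\|g\|^2+C_\eta m^{-2s}\|g\|_s^2$ for any $\eta>0$. Taking $\eta$ small gives the stated inequality.

*Step 4. Openness.* Condition (2.3)(a) is open, by the implicit function theorem. If a density $f$ is close to $f_0$ in $H^d$, then by (A.4) Step 2 applies to $\Psi=\phi_f$ at all points of $\mathcal Z\cup\mathcal Z_0$. The displaced points are vortices of $\phi_f$, because $\nabla\Phi_f$ and $\nabla\phi_f$ are uniformly close to $\nabla\Phi_{f_0}$ and $\nabla\phi_{f_0}$. So (A.8) holds for $f$, with a larger constant. Applying it to $g-f\int g$ gives (2.3)(b). ∎

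### A.4 Proof of Theorem 1

*Step 1. Generic corner values.* For $t\notin(\pi\mathbb Z)^d$, the real-linear map from corner values to $p(t)$ is onto $\mathbb C$. Also, for almost all corner values, $p$ does not vanish on $(\pi\mathbb Z)^d$. By the parametric form of Sard's theorem, for almost all corner values the zero set of $p$ is empty or a manifold of codimension 2 consisting of vortices.

Write $p=A_0-e^{it_j}A_1$, where $A_0,A_1$ do not involve $t_j$. Then $p=\partial_jp=0$ means $A_0=A_1=0$. The two polynomials have disjoint sets of coefficients, so the same argument shows that their common zero set is empty or has codimension 4. Hence, for almost all corner values, either $p$ has no real zero or (2.3)(a) holds.

In Steps 2 and 3 we fix corner values satisfying (2.3)(a). For $f\in\mathcal B_R$, define the bounded operator $\mathcal A_f:L^2(K)\to\ell^2$ by

$$\mathcal A_fg=\big(\phi_g(t),\ \ \partial_{j^*}\phi_g(t)\,\partial_j\Phi_f(t)-\partial_j\phi_g(t)\,\partial_{j^*}\Phi_f(t)\big)_{t\in\mathcal Z},$$

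where $(j^*,j)$ is the plane of the node. Its kernel contains $f$. Let $\mathcal G_R$ be the set of $f\in\mathcal B_R$ for which the kernel is spanned by $f$. Every member of $\mathcal G_R$ satisfies (2.3)(b).

*Step 2. The multi-affine case.* Let $f^\circ$ be the function that is affine in each variable and has the given corner values. We show that $f^\circ\in\mathcal G_R$ for all large $R$.

Let $\psi_0$ and $\psi_1$ be the transforms of $1-x$ and $x$ on $[0,1]$. With $\sigma(t)=(e^{it}-1)/(it)=\psi_0(t)+\psi_1(t)$, we have

$$-it\psi_0(t)=1-\sigma(t),\qquad-it\psi_1(t)=\sigma(t)-e^{it}.$$

In particular, $\psi_0$ and $\psi_1$ have no common complex zero. For large real $|t|$ we have $\psi_1/\psi_0=-e^{i\vartheta}$, where $\vartheta(t)=t-2\arg\{1-\sigma(t)\}$ satisfies $\vartheta(t)-t\to0$ and $\vartheta'(t)\to1$. Therefore

$$\phi_{f^\circ}(t)=p\{\vartheta(t_1),\dots,\vartheta(t_d)\}\prod_l\psi_0(t_l). \tag{A.9}$$

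For $|a|\le2\pi$, put $\ell_a=\psi_1+e^{ia}\psi_0$ and $\Lambda_a=\{\vartheta^{-1}(a+2\pi k):|k|\ge R\}$. The points of $\Lambda_a$ are simple zeros of $\ell_a$. Let $H$ be the Hilbert space of transforms of functions in $L^2[0,1]$, and let $H_a$ be the subspace of those that vanish on $\Lambda_a$. We claim that

> $H_a$ is finite-dimensional, and each of its members is $\ell_a$ times a rational function that is bounded at infinity and has poles only at zeros of $\ell_a$. $\qquad$ (A.10)

Indeed, $-iz\ell_a(z)=e^{ia}-e^{iz}+(1-e^{ia})\sigma(z)$. For large $|z|$ outside small fixed discs about the points $a+2\pi k$, it follows that $|\ell_a(z)|\ge c(1+|e^{iz}|)/|z|$. By Rouché's theorem, each distant disc contains exactly one zero, which is the point of $\Lambda_a$ in it.

If $\phi_h\in H_a$, then $\phi_h/\ell_a$ therefore has poles only in a fixed finite set, with bounded orders. Since $|\phi_h(z)|=o(1+|e^{iz}|)$ as $|z|\to\infty$, the ratio is $o(|z|)$ outside the discs, and also inside them by the maximum principle. This proves (A.10).

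Now fix $j$ and $t''=\theta''+2\pi k''$, where $\theta''\in\Gamma_j$ and all components of $k''$ have modulus at least $R$. For large $R$, the function $p\{\cdot,\cdot,\vartheta(t'')\}$ has regular zeros $(a_1,a_2)$ and $(b_1,b_2)$ close to those of $p(\cdot,\cdot,\theta'')$. By (A.9) and the uniqueness in (A.5), the nodes in this slice form the two grids $\Lambda_{a_1}\times\Lambda_{a_2}$ and $\Lambda_{b_1}\times\Lambda_{b_2}$.

The function $F=\phi_{f^\circ}(\cdot,\cdot,t'')$ is bilinear in the pairs $(\psi_0,\psi_1)$ and has regular zeros on both grids. Hence

$$F(u,v)=c_1\ell_{a_1}(u)\ell_{b_2}(v)+c_2\ell_{b_1}(u)\ell_{a_2}(v),\qquad c_1c_2\ne0.$$

Suppose $\mathcal A_{f^\circ}g=0$, and put $G=\phi_g(\cdot,\cdot,t'')\in H\otimes H$. By (A.2), $H_{a_l}\cap H_{b_l}=\{0\}$ for $l=1,2$. So $H=H_{a_l}\oplus H_{b_l}\oplus H_l'$ for some closed complement $H_l'$, and $G$ splits into nine components.

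Vanishing on the first grid removes the four components in $(H_{b_1}\oplus H_1')\otimes(H_{b_2}\oplus H_2')$. Vanishing on the second removes those in $(H_{a_1}\oplus H_1')\otimes(H_{a_2}\oplus H_2')$. Only $H_{a_1}\otimes H_{b_2}$ and $H_{b_1}\otimes H_{a_2}$ remain, and so

$$G(u,v)=r_1(u,v)\,\ell_{a_1}(u)\ell_{b_2}(v)+r_2(u,v)\,\ell_{b_1}(u)\ell_{a_2}(v),$$

where $r_1,r_2$ are finite sums of products of rational functions as in (A.10).

At points of the first grid with both coordinates large, proportionality of $\nabla G$ and $\nabla F$ says that $r_1/c_1=r_2/c_2$. This identity between rational functions must then hold everywhere. Since $\ell_{a_l}$ and $\ell_{b_l}$ have no common zero, the common value has no pole in either variable. It is bounded at infinity in each variable, and so is constant. Thus $G$ is a multiple of $F$.

It follows that $\phi_g\,\partial_j\phi_{f^\circ}-\phi_{f^\circ}\,\partial_j\phi_g$ vanishes on all the slices considered. In each coordinate of $t''$, this expression is the transform of a function on $[0,2]$, and the slices supply three zeros per period. By (A.2), applied to one coordinate at a time, it vanishes identically. As this holds for every $j$, the ratio $\phi_g/\phi_{f^\circ}$ is constant. Hence $f^\circ\in\mathcal G_R$.

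*Step 3. Analytic continuation.* For $f\in\mathcal B_R$, regard the displacements of the nodes from the centres of their discs as an element of $\ell^\infty$. By the derivative bounds following (A.3), the equations defining the nodes are real-analytic jointly in $f$ and this element. By (A.5), their derivative with respect to the displacements has a bounded inverse. The analytic implicit function theorem, together with the power series used for (A.1), shows that $f\mapsto\mathcal A_f$ is real-analytic in operator norm.

Put $\mathcal L_f=\mathcal A_f^*\mathcal A_f+\langle\cdot,f\rangle f$, which is injective exactly when $f\in\mathcal G_R$. Given $f_1\in\mathcal B_R$, take $\Pi$ from Proposition 1 for $f_1$. Then $\mathcal L_f+\Pi$ is invertible at $f_1$, and hence nearby. For such $f$, the operator $\mathcal L_f$ is injective exactly when

$$\det\{I-\Pi(\mathcal L_f+\Pi)^{-1}\Pi\}\ne0,$$

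the determinant being taken on the range of $\Pi$.

This determinant is real-analytic. Hence $\mathcal G_R$ is relatively open. Since $\mathcal B_R$ is convex, any line that meets $\mathcal G_R$ meets $\mathcal B_R\setminus\mathcal G_R$ in at most countably many points.

*Step 4. Probability one.* Fix a positive integer $c$, and condition on the corner values of $c+\xi$. These have a nonsingular normal law. By Step 1 we need consider only values satisfying (2.3)(a). The conditional law is a translate of a centred Gaussian measure with full support in the subspace of functions vanishing at the corners. Let $\mathcal H$ be a countable subset of its Cameron–Martin space that is dense in this subspace.

For large $R$, the set $\mathcal G_R$ is relatively open and nonempty, so

$$\mathcal B_R\setminus\mathcal G_R=\bigcup_{h\in\mathcal H}\{f\in\mathcal B_R\setminus\mathcal G_R:\ f+h\in\mathcal G_R\}.$$

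By Step 3, the set indexed by $h$ meets each line parallel to $h$ in a countable set. It has probability zero, since the conditional laws on such lines are nondegenerate normal. Letting $R\to\infty$, we see that (2.3)(b) holds almost surely.

Both conditions in (2.3) are unchanged when $f$ is multiplied by a positive constant, and there are only countably many values of $c$. Therefore $P(f\in\mathcal D_+\cup\mathcal D_-)=1$, which also implies that the union is dense. Openness of $\mathcal D_+$ was shown in Proposition 2, and that of $\mathcal D_-$ follows from the periodicity of $p_f$. With Step 2, this proves (i).

*Step 5. Signs.* Let $f\in\mathcal D_-$. Then $\tilde p(t)=\sum_vf(v)e^{it\cdot v}$, a translate of $p_f$, has no real zero. Let $\alpha$ be its continuous argument with $\alpha(0)=0$. This function is odd, and $\alpha(t+2\pi k)=\alpha(t)+2\pi\nu\cdot k$ for some $\nu\in\mathbb Z^d$.

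Taking $t=-\pi k$ gives $\alpha(\pi k)=\pi\nu\cdot k$. When $k$ is the indicator vector of $S$, we have $\tilde p(\pi k)=\gamma_S$. The sign relation in (ii) follows.

When $d=2$, the function $D$ of Lemma 2 is affine in $\cos u$, and its values at $u=\pi$ and $u=0$ are $\gamma_\emptyset\gamma_{\{2\}}$ and $\gamma_{\{1\}}\gamma_{\{1,2\}}$. It has no zero exactly when their product is positive, and it has a simple zero when their product is negative. Since $\gamma_\emptyset>0$, this completes (ii).

For (iii), note that when $S\ne\emptyset$ the sign of $\gamma_S$ is the same for $f$ as for $\xi$. Reflection in $x_j$ changes the sign of $\gamma_S(\xi)$ exactly when $j\in S$. The variables $\gamma_S(\xi)$ are therefore uncorrelated, and so are independent, nondegenerate, centred normal variables.

Thus the $2^d-1-d$ sign relations with $|S|\ge2$ hold simultaneously with probability $2^{d+1-2^d}$. Part (iii) now follows from (i) and (ii). ∎

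### A.5 Proof of Theorem 2

Take $\epsilon_0$ and $r_0$ from Proposition 2. By (A.4), we can choose $\epsilon$ so that $|\phi_X-\phi_{f_0}|\le\epsilon_0\omega/2$ and $|\nabla\phi_X-\nabla\phi_{f_0}|\le\epsilon_0/2$ for all $f_X\in\mathcal F$. Put $\Delta=\hat\phi_W-\phi_W$ and

$$V_m=\sum_{|k|_\infty\le m}\ \sup_{Q_k}\big(|\Delta/\phi_U|^2+|\nabla\Delta|^2\big).$$

*Step 1. A deterministic bound.* At a zero of $\hat\phi_W$ we have (3.2), and also

$$\nabla\phi_X\wedge\nabla\hat\phi_W=\nabla\phi_X\wedge(\phi_X\nabla\phi_U+\nabla\Delta).$$

Since $|\nabla\phi_X|\le\sqrt d$ and $|\nabla\phi_U|\le B^{1/q}$, it follows that $T_m(f_X)\le CV_m$. Fix $m\le n$ and put $\rho=V_m+m^{-2s}$. By the definition of the estimator,

$$T_{\hat m}(\hat f_X)+\hat m^{-2s}\le C\rho. \tag{A.11}$$

Let $m'=\lfloor c_*\rho^{-1/(2s)}\rfloor$, where $c_*$ is a small constant. By (A.11) and the definition of $\rho$, we have $m'\le\min(m,\hat m)$. We claim that

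$$\|\hat f_X-f_X\|^2\le C\rho. \tag{A.12}$$

If $m'<r_0$, then $\rho$ is bounded below, and (A.12) holds because both densities have Sobolev norm at most $M$.

Otherwise, $s\ge d$ gives $V_{m'}^{1/2}\le\rho^{1/2}\le c_*^s(m')^{-d}$. Hence $|\Delta/\phi_U|\le Cc_*^s\omega$ on the cells with $|k|_\infty\le m'$. Also $|\nabla(\Delta/\phi_U)|\le Cc_*^s$ for $|t|\le r_0$, where $|\phi_U|\ge b$. For $c_*$ small enough, Proposition 2 therefore applies at level $m'$ to

$$\Psi=\hat\phi_W/\phi_U=\phi_X+\Delta/\phi_U.$$

This function has the same zeros as $\hat\phi_W$, and $\nabla\Psi=\nabla\hat\phi_W/\phi_U$ at those zeros. Since $T_m^{1/2}$ is a seminorm and is nondecreasing in $m$,

$$\begin{aligned}\|\hat f_X-f_X\|^2&\le C\{T_{m'}(\hat f_X-f_X)+(m')^{-2s}\}\\&\le C\{T_{\hat m}(\hat f_X)+T_m(f_X)+\rho\}\le C\rho.\end{aligned}$$

*Step 2. Expectations.* Let $\alpha=\min(1,q/2-1)$. The functions $w\mapsto e^{it\cdot w}$ and $w\mapsto w_je^{it\cdot w}$ are Hölder continuous of order $\alpha$ in $t$. Their envelope and Hölder coefficient are at most $2(1+|w|)^{1+\alpha}$, which has bounded second moment under the law of $W$.

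As $t$ ranges over $Q_k$, their bracketing numbers are therefore polynomially bounded, uniformly in $k$. The bracketing maximal inequality and its second-moment form (van der Vaart and Wellner, 1996, Theorems 2.7.11, 2.14.2 and 2.14.5) give

$$E\sup_{Q_k}\big(|\Delta|^2+|\nabla\Delta|^2\big)\le C/n.$$

As $|\phi_U|\le1$, taking expectations in (A.12) proves (5.1) with the infimum restricted to $m\le n$. For $m>n$, the expression in braces in (5.1) exceeds 1 and the bound is trivial. Choosing $m\asymp n^{1/(2s+2\beta+d)}$ gives (5.2). ∎

### A.6 Proof of Theorem 3

Fix an integer $r>d+q$ and put $w(x)=(1+|x|)^{-r}$. Let $u_1$ be the density with characteristic function $(1+|t|^2)^{-\beta/2}$, let $u_2$ be the density proportional to $(1+|x|^2)^{-r/2}$, and put $u_0=(u_1+u_2)/2$.

Both $u_1$ and $u_2$ are normal scale mixtures, so their characteristic functions are positive. Also, $u_1$ has all moments. We take $B$ so large that $u_0\in\mathcal U(\beta,q,B/2)$. Elementary bounds give

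$$u_0\ge cw,\qquad u_0*w\le Cw,\qquad f*u_0\ge cw\ \text{ for every density } f \text{ on } K. \tag{A.13}$$

*Proof of (i).* Let $\kappa\ne0$ be smooth and supported in the interior of $K$, and let $N\ge r+\beta$ be an integer. For $l\in\{0,\dots,m-1\}^d$, define

$$h_l(x)=c_*m^{-s}(\partial_1^N\kappa)(mx-l).$$

These functions have disjoint supports and zero integrals, and $\|h_l\|^2\asymp m^{-2s-d}$. By scaling and interpolation, any sum of distinct $h_l$ has $H^s$ norm at most $Cc_*$. For small $c_*$, the functions $f_0+\sum_l e_lh_l$ with $e_l\in\{0,1\}$ therefore all lie in $\mathcal F$.

Take the error density to be $u_0$. By (A.13), changing one $e_l$ changes the density of $W$ by at most $C\int(h_l*u_0)^2/w$ in $\chi^2$ divergence. For $|\alpha|\le r$,

$$|\partial^\alpha\phi_{h_l}(t)|\le Cm^{-s-d}\min(|t/m|^\beta,|t/m|^{-d}),\qquad|\partial^\alpha\phi_{u_1}(t)|\le C(1+|t|)^{-\beta}.$$

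Plancherel's identity now gives $\int(h_l*u_1)^2/w\le Cm^{-2s-2\beta-d}$. Moving the $N$ derivatives onto $u_2$ gives $|h_l*u_2|\le Cm^{-s-N-d}w$, so the same bound holds for $u_2$.

With $m\asymp n^{1/(2s+2\beta+d)}$, the divergences between neighbouring $n$-sample distributions are bounded. Assouad's lemma (Tsybakov, 2009, section 2.7) bounds the risk below by $cm^d\,m^{-2s-d}=cm^{-2s}$.

*Proof of (ii).* Since $p_{f_0}$ is periodic and has no real zero, (A.3) gives $|\phi_{f_0}(t)|\ge c\prod_j|t_j|^{-1}$ whenever $\min_j|t_j|$ is large. We perturb $f_0$ at such frequencies and absorb the perturbation into the error.

Let $x_0$ be the centre of $K$. Let $\kappa\ne0$ be a Gevrey function of order $3/2$ that is symmetric about $x_0$ and supported in the interior of $K$. Then $\phi_\kappa$ and each of its derivatives are $O(e^{-|t|^{1/2}})$. Fix $N>\max\{s,d(r+1)\}$, write $\mathbf 1=(1,\dots,1)$, and for large $L$ put

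$$h(x)=L^{-N}\kappa(x)\sin\{L\mathbf 1\cdot(x-x_0)\}.$$

Then $\int h=0$, $\|h\|\asymp L^{-N}$ and $\|h\|_s\to0$, so $f_0+h\in\mathcal F$.

Let $\chi$ be a real, even, smooth function that equals 1 within distance $L/4$ of $\pm L\mathbf 1$ and vanishes beyond distance $L/2$ from these points, with derivatives bounded uniformly in $L$. Define the real function $\zeta$ on $\mathbb R^d$ by

$$\phi_\zeta=\chi\,\phi_h/\phi_{f_0}.$$

On the support of $\chi$ we have $|\phi_{f_0}|\ge cL^{-d}$, and all derivatives of $\phi_{f_0}$ are bounded. Hence $\int|\partial^\alpha\phi_\zeta|\le CL^{d(r+1)-N}\to0$ for $|\alpha|\le r$. It follows that $\sup|\zeta|/w\to0$ and $\sup|\phi_\zeta|\to0$. Moreover, $\int\zeta=\phi_\zeta(0)=0$.

By (A.13), for large $L$ the function $\tilde u=u_0+u_0*\zeta$ is a density with $\tilde u\le2u_0$ and $|\phi_{\tilde u}|\ge\phi_{u_0}/2$. So $\tilde u\in\mathcal U(\beta,q,B)$.

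The two observation densities $(f_0+h)*u_0$ and $f_0*\tilde u$ differ by the convolution of $u_0$ with the inverse Fourier transform of $(1-\chi)\phi_h$. Their $L^1$ distance is therefore at most

$$C\|(1-\chi)\phi_h\|_{H^d(\mathbb R^d)}\le C\exp(-cL^{1/2}).$$

Take $L=(\log n)^3$. The total variation distance between the two $n$-sample distributions then tends to zero, while the two signal densities are at squared distance at least $c(\log n)^{-6N}$. Le Cam's two-point bound completes the proof. ∎
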